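# ON THE REMOVAL OF LOCKING FROM LEAST-SQUARES PENALTY METHODS ON ARBITRARY CONFORMING SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a convex quadratic functional under a surjective linear constraint, the functional being coercive on the kernel of the constraint. Penalizing by the squared residual gives a positive definite system on every conforming space, but the solution may lock. We prove that locking can be removed on every such space, using only the two matrices of the penalty method. The error is bounded by the best approximation error of the exact penalized solutions for complex penalty parameters in a fixed small disc. It is of optimal order if the optimality system satisfies a regularity estimate and a threshold in the method is small enough, depending only on the continuous problem. The cost is a logarithmic number of solves with one positive definite matrix. If only the solutions for real parameters are known to be approximable, we obtain best approximation up to one logarithm. This second result holds for arbitrary nonlinear trial sets and, locally, for nondegenerate analytic problems. Lower bounds show that both estimates are sharp in the worst case among methods that see only the restrictions of the cost and least-squares functionals to the trial space.

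**Key words.** Optimal control, least-squares methods, penalty methods, locking, inf-sup condition, extrapolation

**AMS subject classifications.** 65N30, 65N12, 65N15, 49M41

## 1. Introduction.

Optimal control problems, incompressible flow, and many other models consist of a cost functional $\mathcal J$ and a constraint $Bv=g$. The simplest discretization minimizes
$$\mathcal J_\epsilon(v)=\mathcal J(v)+\frac1{2\epsilon}\|Bv-g\|^2\tag{1.1}$$
over a conforming space $V^h$. We call this the *direct penalty method*. It needs no multiplier space, and its matrix is symmetric and positive definite. Its defect is *locking* [2]: as $\epsilon\to0$, the discrete solution may be poor although $V^h$ approximates the exact one well.

Bochev and Gunzburger [5] sought a method that keeps these advantages, does not lock, and is optimally accurate without a discrete inf-sup condition. For the direct method they bound the error by the square root of the approximation error. Their Method 5 meets all their requirements. It depends on a splitting of the unknown into a state and a control, with an invertible state operator, and a general constraint comes with no such splitting.

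Most other remedies alter the discretization. One can choose a stable pair of spaces [6], use reduced integration [18], stabilize or reformulate the equations [3, 10, 15], or refine the space during an Uzawa iteration [4, 8]. The iterated penalty method keeps the matrices of (1.1), but it converges to the mixed solution on $V^h\times BV^h$ and so inherits any instability of that pair; see [12] for a recent analysis.

The closest earlier work is on extrapolation in $\epsilon$. King [16] used it to reach optimal accuracy with boundary penalties, and Falk and King [11] used it to raise the order for the Stokes equations. For a general constraint and approximation error $\delta$, the argument with $n$ parameters of size $\epsilon$ gives the bound $C_n(\epsilon^n+\delta/\sqrt\epsilon)$. This loses a power of $\delta$ for every fixed $n$. More recently, Mustapha, McLean, Dick, and Le Gia [19] used one mesh-dependent parameter for linear elements in elasticity. Their $H^1$ bound, taken uniformly in the Lamé parameter, is $O(h^{1/2})$.

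We determine how much accuracy can be recovered from (1.1) when nothing is assumed about $V^h$ except its approximation power. Let $u_\zeta$ be the exact penalized solution, continued to complex parameters $\zeta$. Under the well-posedness assumptions (2.1), we prove the following.

- If $V^h$ approximates $u_\zeta$ to within $\delta$ on a fixed small disc about $0$, a filtered penalty method has error $O(\delta)$. Errors in linear functionals have the product form familiar from the Rayleigh–Ritz method (Theorem 3.1). The hypothesis follows from a regularity estimate for the unpenalized problem.
- Every $V^h$ has a multiplier space with a uniform inf-sup constant. Under the same regularity estimate, this space can be chosen with the full approximation order of $V^h$ (Theorem 3.2).
- If only the solutions with $0\le\epsilon\le1$ are approximated to within $\delta$, the error $O(\delta\log(1/\delta))$ is attainable, even with a nonlinear trial set (Theorem 4.1).
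- For methods that see only the restriction of (1.1) to $V^h$, this logarithm cannot in general be removed. Nor can the disc be replaced by finitely many derivatives at $0$ (Theorem 5.1).

Several of the tools are classical. Spectral filters come from regularization theory [9, 20]. The eigenproblem that we filter was studied by Malkus [17], and unstable pressure modes have been removed from particular elements; see [6, 14]. The main new step is Lemma 3.2. It shows, without identifying the unstable modes of $V^h$, that the exact multiplier is almost orthogonal to all of them.

In §2 we state the problem. The filtered method is analyzed in §3 and the extrapolated method in §4. Lower bounds are proved in §5, and §6 contains applications. In §7 we compare the methods and discuss their limitations.

## 2. The model optimization problem.

Let $V$ and $Q$ be real Hilbert spaces. We assume that
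$$\begin{cases}a(\cdot,\cdot)\text{ is a bounded, symmetric, nonnegative bilinear form on }V,\\ B:V\to Q\text{ is bounded, linear, and onto},\\ a(\cdot,\cdot)\text{ is coercive on }\ker B.\end{cases}\tag{2.1}$$
Given $f\in V^*$ and $g\in Q$, let $\mathcal J(v)=\frac12a(v,v)-f(v)$ and $\mathcal K(v)=\|Bv-g\|^2$. The problem is
$$\min_{v\in V}\mathcal J(v)\quad\text{subject to}\quad Bv=g.\tag{2.2}$$
In the notation of [5], the control problems treated there correspond to $V=\Phi\times\Theta$, $B(\phi,\theta)=B_1\phi+B_2\theta$, and $Q=\Lambda^*$ with inner product $\langle\cdot,D^{-1}\cdot\rangle$.

From now on $V$ carries the inner product
$$(v,w)=a(v,w)+(Bv,Bw).$$
Its norm is equivalent to the original one. Indeed, $\|Bv\|$ controls the component of $v$ orthogonal to $\ker B$, and then $a(v,v)$ and $\|Bv\|$ control the other component. We write $\|\cdot\|$ and $(\cdot,\cdot)$ in both $V$ and $Q$. Note that $\|B\|\le1$.

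Let $B^*:Q\to V$ be the Hilbert adjoint and let $S=BB^*$. Since $B$ is onto, there is $\gamma\in(0,1]$ with
$$\gamma I\le S\le I.$$
Thus $\sqrt\gamma$ is a lower bound for the continuous inf-sup constant.

For $0\le\epsilon\le1$, consider the system
$$a(u_\epsilon,v)+(\lambda_\epsilon,Bv)=f(v)\quad\forall\,v\in V,\qquad Bu_\epsilon-\epsilon\lambda_\epsilon=g.\tag{2.3}$$
For $\epsilon>0$ it characterizes the minimizer $u_\epsilon$ of $\mathcal J_\epsilon$. For $\epsilon=0$ it is the optimality system of (2.2), and we write $(u,\lambda)=(u_0,\lambda_0)$.

Define $y\in V$ by $(y,v)=f(v)+(g,Bv)$. Then (2.3) is equivalent to the case $\zeta=\epsilon$ of
$$u_\zeta=y-(1-\zeta)B^*\lambda_\zeta,\qquad\big(\zeta I+(1-\zeta)S\big)\lambda_\zeta=By-g.\tag{2.4}$$
We use (2.4) also for complex $\zeta$, in the complexified spaces. It always implies $Bu_\zeta=g+\zeta\lambda_\zeta$.

Finally, let
$$R=B^*S^{-1},\qquad H=S^{-1}-I.$$
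By (2.4), the pair $(Rq,-Hq)$ solves the optimality system with data $f=0$, $g=q$.

**PROPOSITION 2.1.** *Let (2.1) hold. Then (2.4) has a unique solution for $\zeta\in[0,1]$ and for $|\zeta|<\gamma$. It is continuous on the interval and holomorphic on the disc, and*
$$\lambda_\zeta=(I+\zeta H)^{-1}\lambda,\qquad u_\zeta=u+\zeta R\lambda_\zeta.\tag{2.5}$$
*In particular, $\|\lambda_\epsilon\|\le\|\lambda\|$ for $0\le\epsilon\le1$.*

*Proof.* We have $\zeta I+(1-\zeta)S=S(I+\zeta H)$ and $0\le H\le(\gamma^{-1}-1)I$. This gives the assertions about $\lambda_\zeta$. Moreover,
$$u_\zeta-u=B^*\big(\lambda-(1-\zeta)\lambda_\zeta\big)=\zeta B^*(H+I)\lambda_\zeta=\zeta R\lambda_\zeta.\qquad\square$$

Let $V^h\subset V$ be any finite-dimensional subspace and $\Pi$ the orthogonal projection onto it. For $0<\rho<\gamma$, put
$$d(v)=\|v-\Pi v\|,\qquad\mathcal D(\rho)=\max_{|\zeta|\le\rho}d(u_\zeta).$$
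Our main estimate is stated in terms of $\mathcal D$. To convert it into a rate, we use normed spaces $X\subset V$ and $Y\subset Q$ of smoother elements, and the assumptions
$$\|Rq\|_X\le\kappa\|q\|_Y,\qquad\|Hq\|_Y\le\kappa\|q\|_Y\qquad\forall\,q\in Y,\tag{2.6}$$
$$d(v)\le\delta_h\|v\|_X\qquad\forall\,v\in X.\tag{2.7}$$
The first is a regularity estimate for the continuous optimality system. The second is the only property of $V^h$ that we use.

**PROPOSITION 2.2.** *Let (2.1), (2.6), and (2.7) hold, and let $u\in X$ and $\lambda\in Y$. If $\rho<\gamma$ and $\rho\le1/(2\kappa)$, then*
$$\mathcal D(\rho)\le\delta_h\big(\|u\|_X+\|\lambda\|_Y\big).$$

*Proof.* By (2.5), $u_\zeta=u+\sum_{j\ge0}\zeta^{j+1}R(-H)^j\lambda$, with convergence in $V$. For $|\zeta|\le\rho$, the $j$th term of the sum lies within $2^{-j-1}\delta_h\|\lambda\|_Y$ of $V^h$. $\square$

## 3. Methods based on filtering the penalty system.

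### 3.1. Definition of the methods.

Let
$$S^h=B\Pi B^*,\qquad S^h_\zeta=\zeta I+(1-\zeta)S^h,\qquad r^h=B\Pi y-g.$$
The operator $S^h$ is self-adjoint, has finite rank, and satisfies $0\le S^h\le I$. Its eigenvalues may lie anywhere in $[0,1]$. Given a function $\psi$ on $[0,1]$ and $0\le\epsilon\le1$, define
$$\lambda^h_\epsilon=\psi(S^h_\epsilon)r^h,\qquad u^h_\epsilon=\Pi\big(y-(1-\epsilon)B^*\lambda^h_\epsilon\big).\tag{3.1}$$
For $\epsilon>0$ and $\psi(s)=1/s$, the calculation leading to (2.4) shows that this is the direct penalty method.

No multiplier space is needed to compute $u_\epsilon^h$. Let $\mathbb A$ and $\mathbb K$ be the matrices of $a(\cdot,\cdot)$ and $(B\cdot,B\cdot)$ in a basis of $V^h$. Let $\vec f$ and $\vec g$ represent $f$ and $(g,B\cdot)$, and put $\mathbb M=\mathbb A+\mathbb K$. The operator $\Pi B^*B$ on $V^h$ has the matrix $\mathbb M^{-1}\mathbb K$, and $\Pi B^*S^h=(\Pi B^*B)\Pi B^*$. Therefore
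$$\vec y=\mathbb M^{-1}(\vec f+\vec g),\qquad\vec u_\epsilon=\vec y-(1-\epsilon)\,\psi\big(\mathbb M^{-1}(\epsilon\mathbb A+\mathbb K)\big)\,\mathbb M^{-1}(\mathbb K\vec y-\vec g).\tag{3.2}$$

For $0<\tau\le1/8$ and $\eta\ge0$, we call $\psi$ a *$(\tau,\eta)$-filter* if
$$0\le\psi(s)\le\frac1{\max\{s,\tau\}}\ \text{ on }[0,1],\qquad1-s\psi(s)\le\eta\ \text{ on }[2\tau,1].\tag{3.3}$$
In the following three examples, $\eta$ can be made as small as desired while $\tau$ stays fixed.

*(a) Truncation.* Let $\psi(s)=1/s$ for $s>\tau$ and $\psi(s)=0$ otherwise. Then $\eta=0$.

*(b) Averaging.* For even $n$, let $\psi(s)=s^{n-1}/(s^n+\tau^n)$. Then (3.3) holds with $\eta=2^{-n}$. If $z_1,\dots,z_n$ are the roots of $z^n=-\tau^n$, then $\psi(s)=\frac1n\sum_k(s+z_k)^{-1}$; this is the familiar trapezoidal filter [22]. With $\zeta_k=z_k/(1+z_k)$ we have $(1-\zeta_k)(S^h_{\zeta_k})^{-1}=(S^h+z_k)^{-1}$. Hence
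$$\vec u_0=\frac1n\sum_{k=1}^n\big(\mathbb A+\zeta_k^{-1}\mathbb K\big)^{-1}\big(\vec f+\zeta_k^{-1}\vec g\big).$$
So $u_0^h$ is the mean of $n$ direct penalty solutions, with parameters on a fixed circle in the complex plane.

*(c) A polynomial filter.* Let $m=\lfloor\tau n\rfloor$ and
$$\psi(s)=\sum_{j=m+1}^n\binom njs^{j-1}(1-s)^{n-j}.$$
Then $s\psi(s)$ is the probability that a binomial variable with parameters $n,s$ exceeds $m$. Markov's inequality gives $s\psi(s)\le\min\{1,s/\tau\}$. For $s\ge2\tau$ we have $m\le ns/2$, so Chernoff's inequality gives $1-s\psi(s)\le e^{-ns/8}$. Thus (3.3) holds with $\eta=e^{-\tau n/4}$. Formula (3.2) then requires $n+1$ solves with $\mathbb M$, the real, symmetric, positive definite penalty matrix for $\epsilon=1$.

### 3.2. Error estimates.

Put $e_\zeta=u_\zeta-\Pi u_\zeta$.

**LEMMA 3.1.** *Let (2.1) hold. For $\zeta\in[0,1]$ and for $|\zeta|<\gamma$,*
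$$S^h_\zeta\lambda_\zeta=r^h+Be_\zeta.\tag{3.4}$$

*Proof.* Applying $B\Pi$ to the first equation of (2.4) gives $B\Pi u_\zeta=r^h+g-(1-\zeta)S^h\lambda_\zeta$. We also have $B\Pi u_\zeta=g+\zeta\lambda_\zeta-Be_\zeta$. Equate the two expressions. $\square$

For a single small $\zeta$, (3.4) says little about the components of $\lambda_\zeta$ along eigenvectors of $S^h$ with small eigenvalues. However, $r^h$ does not depend on $\zeta$, and a contour integral eliminates it.

**LEMMA 3.2.** *Let (2.1) hold and let $0<\tau\le\gamma/8$. Let $E$ be the spectral projection of $S^h$ for $[0,2\tau]$. Then*
$$\|E\lambda_\epsilon\|\le\frac2\tau\,\mathcal D(4\tau)\qquad\text{for }0\le\epsilon\le2\tau.$$

*Proof.* If $0\le t\le2\tau$ and $|\zeta|\ge4\tau$, then $t\le\min\{1/4,|\zeta|/2\}$. Hence
$$|\zeta+(1-\zeta)t|\ge(1-t)|\zeta|-t\ge|\zeta|/4.$$
It follows that $Z(\zeta)=(S^h_\zeta|_{EQ})^{-1}E$ is holomorphic in a neighborhood of $\{|\zeta|\ge4\tau\}$, with $\|Z(\zeta)\|\le4/|\zeta|$ on that set.

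On the circle $|\zeta|=4\tau$, (3.4) gives $E\lambda_\zeta=Z(\zeta)(r^h+Be_\zeta)$. Since $\lambda_\zeta$ is holomorphic for $|\zeta|<\gamma$, Cauchy's formula yields
$$E\lambda_\epsilon=\frac1{2\pi i}\oint_{|\zeta|=4\tau}\frac{Z(\zeta)r^h}{\zeta-\epsilon}\,d\zeta+\frac1{2\pi i}\oint_{|\zeta|=4\tau}\frac{Z(\zeta)Be_\zeta}{\zeta-\epsilon}\,d\zeta.$$
The first integrand is holomorphic outside the circle and is $O(|\zeta|^{-2})$ at infinity, so its integral vanishes. In the second, $\|Z(\zeta)\|\le1/\tau$, $|\zeta-\epsilon|\ge2\tau$, and $\|Be_\zeta\|\le\mathcal D(4\tau)$. The circle has length $8\pi\tau$, which gives the result. $\square$

Our main result is the following. Its constants do not depend on $V^h$ or $\epsilon$.

**THEOREM 3.1.** *Let (2.1) hold, let $V^h\subset V$ be any finite-dimensional subspace, and let $\psi$ be a $(\tau,\eta)$-filter with $\tau\le\gamma/8$. For $0\le\epsilon\le1$, put $\mathcal E=\max\{d(u_\epsilon),\mathcal D(4\tau)\}$. Then*
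$$\|u_\epsilon-u^h_\epsilon\|\le\frac5{\sqrt\tau}\,\mathcal E+\eta\|\lambda\|,\qquad\|\lambda_\epsilon-\lambda^h_\epsilon\|\le\frac3\tau\,\mathcal E+\eta\|\lambda\|.\tag{3.5}$$
*Moreover, let $\ell\in V^*$, and let primes denote the corresponding quantities for the data $(f,g)=(\ell,0)$. Then*
$$|\ell(u_\epsilon-u^h_\epsilon)|\le\frac{14}\tau\,\mathcal E\mathcal E'+\eta\big(\|\lambda\|+\mathcal E\big)\big(\|\lambda'\|+\mathcal E'\big).\tag{3.6}$$

*Proof.* Write $\Sigma=S^h_\epsilon$, $\Psi=\psi(\Sigma)$, and $\Gamma=I-\Sigma\Psi$. By (3.3),
$$0\le\Gamma\le I,\qquad\|\Psi\|\le\tau^{-1},\qquad\|\Sigma^{1/2}\Psi\|\le\tau^{-1/2}.\tag{3.7}$$
From (2.4), (3.1), and (3.4) we obtain
$$\lambda_\epsilon-\lambda^h_\epsilon=\Gamma\lambda_\epsilon+\Psi Be_\epsilon,\qquad u_\epsilon-u^h_\epsilon=e_\epsilon-(1-\epsilon)\Pi B^*(\lambda_\epsilon-\lambda^h_\epsilon).\tag{3.8}$$

Let $E_\epsilon$ be the spectral projection of $\Sigma$ for $[0,2\tau]$. For $0\le t\le1$ we have $\epsilon+(1-\epsilon)t\ge\max\{\epsilon,t\}$. Hence $E_\epsilon=0$ if $\epsilon>2\tau$, and $E_\epsilon=E_\epsilon E$ otherwise. In both cases Lemma 3.2 gives $\|E_\epsilon\lambda_\epsilon\|\le2\mathcal E/\tau$. Also $\|\Gamma(I-E_\epsilon)\|\le\eta$ by (3.3). Therefore
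$$\|\Gamma\lambda_\epsilon\|\le\frac{2\mathcal E}\tau+\eta\|\lambda\|,\qquad\|\Sigma^{1/2}\Gamma\lambda_\epsilon\|\le\frac{\sqrt8\,\mathcal E}{\sqrt\tau}+\eta\|\lambda\|.\tag{3.9}$$
The multiplier estimate follows from (3.7)–(3.9).

For every $q\in Q$,
$$\|(1-\epsilon)\Pi B^*q\|^2=(1-\epsilon)^2(S^hq,q)\le\|\Sigma^{1/2}q\|^2.$$
Consequently,
$$\|u_\epsilon-u^h_\epsilon\|\le\mathcal E+(\sqrt8+1)\tau^{-1/2}\mathcal E+\eta\|\lambda\|,$$
which proves (3.5).

To prove (3.6), note that $\ell=(y',\cdot)$ with $y'=u'_\epsilon+(1-\epsilon)B^*\lambda'_\epsilon$. By (3.4), $B\Pi y'=\Sigma\lambda'_\epsilon-Be'_\epsilon$. Since $e_\epsilon\perp V^h$, (3.8) gives
$$\begin{aligned}\ell(u_\epsilon-u^h_\epsilon)&=(e'_\epsilon,e_\epsilon)+(1-\epsilon)\big[(\lambda'_\epsilon,Be_\epsilon)-(\Sigma\lambda'_\epsilon-Be'_\epsilon,\ \Gamma\lambda_\epsilon+\Psi Be_\epsilon)\big]\\&=(e'_\epsilon,e_\epsilon)+(1-\epsilon)\big[(\Gamma\lambda'_\epsilon,Be_\epsilon)+(Be'_\epsilon,\Gamma\lambda_\epsilon)+(Be'_\epsilon,\Psi Be_\epsilon)-(\Sigma\Gamma\lambda'_\epsilon,\lambda_\epsilon)\big].\end{aligned}$$
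By (3.7) and (3.9), the first three terms in the last bracket contribute at most $5\mathcal E\mathcal E'/\tau+\eta(\mathcal E\|\lambda'\|+\mathcal E'\|\lambda\|)$. Splitting the fourth with $E_\epsilon$ and $I-E_\epsilon$ bounds it by $8\mathcal E\mathcal E'/\tau+\eta\|\lambda\|\|\lambda'\|$. Adding $|(e'_\epsilon,e_\epsilon)|\le\mathcal E\mathcal E'$ proves (3.6). $\square$

**COROLLARY 3.1.** *Let (2.1) hold, and fix $0<\tau\le\gamma/8$.*

*(i) Suppose that, along a sequence of spaces and $(\tau,\eta)$-filters, $\eta\to0$ and $d(v)\to0$ for each $v\in V$. Then $(u^h_\epsilon,\lambda^h_\epsilon)\to(u_\epsilon,\lambda_\epsilon)$ uniformly for $0\le\epsilon\le1$.*

*(ii) Suppose that (2.6) and (2.7) hold, $u\in X$, $\lambda\in Y$, and $\tau\le1/(8\kappa)$. Then, for every $(\tau,\eta)$-filter and $0\le\epsilon\le1$,*
$$\|u_\epsilon-u^h_\epsilon\|+\|\lambda_\epsilon-\lambda^h_\epsilon\|\le\frac5\tau\max\Big\{d(u_\epsilon),\ \delta_h\big(\|u\|_X+\|\lambda\|_Y\big)\Big\}+2\eta\|\lambda\|.$$

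*Proof.* The set of $u_\zeta$ with $\zeta\in[0,1]$ or $|\zeta|\le4\tau$ is compact, and the functions $d$ are $1$-Lipschitz. So $d\to0$ uniformly on this set, and (3.5) gives (i). Part (ii) follows from (3.5), Proposition 2.2, and $\tau\le1/8$. $\square$

In the setting of (ii), filter (c) therefore solves (2.2) with error $O(\delta_h)$ in $O(\log(1/\delta_h))$ solves with $\mathbb M$. The bound holds for all larger degrees as well, so no early stopping is involved.

### 3.3. A stable multiplier space for every trial space.

Let $Q^h$ be the span of the eigenvectors of $S^h$ with eigenvalues greater than $\tau$.

**THEOREM 3.2.** *Let (2.1) hold and let $0<\tau<\gamma$. For every finite-dimensional $V^h\subset V$, we have $Q^h\subset BV^h$ and*
$$\sup_{v\in V^h,\ \|v\|\le1}(q,Bv)\ge\sqrt\tau\,\|q\|\qquad\forall\,q\in Q^h,$$
$$\operatorname{dist}(q,Q^h)\le\sum_{j\ge0}\tau^j\,d(RS^{-j}q)\qquad\forall\,q\in Q.$$
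*If also (2.6) and (2.7) hold and $\tau(1+\kappa)\le1/2$, then $\operatorname{dist}(q,Q^h)\le2\kappa\delta_h\|q\|_Y$ for all $q\in Y$.*

*Proof.* The space $Q^h$ lies in the range of $S^h$, hence in $BV^h$. The supremum equals $\|\Pi B^*q\|=(S^hq,q)^{1/2}$, which gives the first inequality.

Let $P$ be the orthogonal projection onto $(Q^h)^\perp$. The identity $q=B(I-\Pi)Rq+S^hS^{-1}q$ implies
$$\|Pq\|\le d(Rq)+\tau\|PS^{-1}q\|.$$
Iterate this inequality. After $j$ steps the remainder is at most $(\tau/\gamma)^j\|q\|$, which tends to zero. Finally, (2.6) and (2.7) give $d(RS^{-j}q)\le\delta_h\kappa(1+\kappa)^j\|q\|_Y$. $\square$

**REMARK 3.1.** With filter (a) and $\epsilon=0$, we have $\lambda_0^h\in Q^h$ and $Bu^h_0-g=Pr^h\perp Q^h$. Thus (3.1) is the mixed method on $V^h\times Q^h$ for minimizing $\mathcal J+\frac12\mathcal K$ under the constraint. Filters (b) and (c) reach the same order of accuracy without computing $Q^h$.

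## 4. Methods based on real penalty parameters.

We now assume approximability only for real parameters. The trial set need not be linear; it may be a class of neural networks or of low-rank tensors. We extrapolate as in [11, 16], but we keep the parameter interval fixed and let the number of nodes grow.

### 4.1. Quadratic problems.

Let $T_n$ be the Chebyshev polynomial. The zeros of $\omega(\epsilon)=T_n(1-2\epsilon)$ are
$$\epsilon_k=\sin^2\frac{(2k-1)\pi}{4n},\qquad k=1,\dots,n.$$
Let $L_1,\dots,L_n$ be the Lagrange polynomials for these nodes.

**LEMMA 4.1.** *For $0\le\epsilon\le1$, we have $\sum_k|L_k(\epsilon)|\,\epsilon_k^{-1/2}\le2n$.*

*Proof.* The discrete orthogonality of Chebyshev polynomials gives Fejér's classical bound (see [21])
$$\sum_kL_k(\epsilon)^2=\frac1n\Big(1+2\sum_{j=1}^{n-1}T_j(1-2\epsilon)^2\Big)\le2.$$
Also $\sum_k\epsilon_k^{-1}=-\omega'(0)/\omega(0)=2n^2$. Apply the Cauchy–Schwarz inequality. $\square$

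**THEOREM 4.1.** *Let (2.1) hold. Let $W\subset V$ be any set with $\operatorname{dist}(u_\epsilon,W)\le\delta$ for all $0\le\epsilon\le1$. Let $n\ge2$ and $\sigma\ge0$, and let $v_1,\dots,v_n\in W$ satisfy*
$$\mathcal J_{\epsilon_k}(v_k)\le\inf_W\mathcal J_{\epsilon_k}+\frac{\sigma^2}{2\epsilon_k}.\tag{4.1}$$
*Then, for all $0\le\epsilon\le1$,*
$$\Big\|u_\epsilon-\sum_{k=1}^nL_k(\epsilon)v_k\Big\|\le2n\sqrt{\delta^2+\sigma^2}+e^{-2(n-1)\sqrt\gamma}\,\|\lambda\|.$$

*Proof.* For $0<\epsilon\le1$ and $v\in V$, expansion about the minimizer gives
$$\|v-u_\epsilon\|^2\le2\big(\mathcal J_\epsilon(v)-\mathcal J_\epsilon(u_\epsilon)\big)\le\epsilon^{-1}\|v-u_\epsilon\|^2.\tag{4.2}$$
Hence $\|v_k-u_{\epsilon_k}\|^2\le(\delta^2+\sigma^2)/\epsilon_k$. By Lemma 4.1, replacing each $v_k$ by $u_{\epsilon_k}$ changes the sum by at most $2n\sqrt{\delta^2+\sigma^2}$.

It remains to bound the interpolation error of $u_\epsilon=u+R\,\epsilon(I+\epsilon H)^{-1}\lambda$. We use the spectral theorem for $H$ and the identity $\|Rq\|=\|(I+H)^{1/2}q\|$. The spectral value $0$ gives the function $\epsilon$, which is interpolated exactly. A spectral value $1/c>0$ gives the function $c-c^2/(\epsilon+c)$, whose interpolation error has modulus
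$$\frac{c^2|\omega(\epsilon)|}{(\epsilon+c)\,\omega(-c)}\le\frac c{T_n(1+2c)}.$$
Write $1+2c=\cosh\xi$ with $\xi>0$. Then $\tanh^2(\xi/2)=c/(1+c)\ge\gamma$, so $\xi\ge2\sqrt\gamma$. After multiplication by $(1+1/c)^{1/2}$, the error is at most
$$\frac{\sinh\xi}{2\cosh n\xi}\le e^{-2(n-1)\sqrt\gamma}.\qquad\square$$

If $\sigma\le\delta$ and $n$ is a suitable multiple of $\log(1/\delta)$, the error is $O(\delta\log(1/\delta))$ as $\delta\to0$.

### 4.2. Nonlinear problems.

In this subsection only, $\mathcal J$ is a general functional, the constraint is $\mathcal B(v)=0$ in $Q$, and $V$ carries any fixed Hilbert norm. Put
$$\mathcal J_\epsilon(v)=\mathcal J(v)+\frac1{2\epsilon}\|\mathcal B(v)\|^2,\qquad\mathcal L(v,q)=\mathcal J(v)+(q,\mathcal B(v)).$$

**THEOREM 4.2.** *Let $\mathcal J$ and $\mathcal B$ be real analytic near $u$. Suppose that $\mathcal B(u)=0$, $\mathcal B'(u)$ is onto, $\mathcal L_v(u,\lambda)=0$, and $\mathcal L_{vv}(u,\lambda)$ is coercive on $\ker\mathcal B'(u)$. Then there are a ball $U$ about $u$ and constants $\epsilon_*,C>0$ with the following properties.*

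*For $0<\epsilon\le\epsilon_*$, the functional $\mathcal J_\epsilon$ has a unique minimizer $u_\epsilon$ in $U$. Let $W\subset U$ approximate all these minimizers to within $\delta$, and let $v_k\in W$ satisfy (4.1) with $\mathcal J_{\epsilon_*\epsilon_k}$ in place of $\mathcal J_{\epsilon_k}$. Then*
$$\Big\|u-\sum_{k=1}^nL_k(0)v_k\Big\|\le C\big(n\sqrt{\delta^2+\sigma^2}+4^{-n}\big).$$

*Proof.* Consider the system $\mathcal L_v(u_\zeta,\lambda_\zeta)=0$, $\mathcal B(u_\zeta)=\zeta\lambda_\zeta$. Its linearization at $(u,\lambda)$ and $\zeta=0$ is invertible by Brezzi's theorem [6, Theorem 4.2.3]. The analytic implicit function theorem gives a solution that is holomorphic near $\zeta=0$ and real for real $\zeta$. For small $\epsilon>0$, the relation $\mathcal B(u_\epsilon)=\epsilon\lambda_\epsilon$ yields the identity
$$\mathcal J_\epsilon(v)-\mathcal J_\epsilon(u_\epsilon)=\mathcal L(v,\lambda_\epsilon)-\mathcal L(u_\epsilon,\lambda_\epsilon)+\frac1{2\epsilon}\|\mathcal B(v)-\mathcal B(u_\epsilon)\|^2.\tag{4.3}$$

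Split $V$ into $\ker\mathcal B'(u)$ and its orthogonal complement. Young's inequality then shows that $\mathcal L_{vv}(u,\lambda)+c\,\mathcal B'(u)^*\mathcal B'(u)$ is coercive for some $c\ge1$. Replace $1/\epsilon$ by $c$ on the right of (4.3). The resulting function of $v$ vanishes at $u_\epsilon$ together with its gradient. Its Hessian is continuous in $(v,\epsilon)$ and coercive at $(u,0)$.

We can therefore choose $U$ and $\epsilon_*\le1/c$ so that $u_\epsilon\in U$ and
$$C^{-1}\|v-u_\epsilon\|^2\le\mathcal J_\epsilon(v)-\mathcal J_\epsilon(u_\epsilon)\le C\epsilon^{-1}\|v-u_\epsilon\|^2\qquad(v\in U,\ 0<\epsilon\le\epsilon_*).$$
The upper bound follows from (4.3) and local bounds for the derivatives. This identifies $u_\epsilon$ as the unique minimizer and replaces (4.2). Lemma 4.1 then gives the first term of the estimate.

We may also choose $\epsilon_*$ so that $u_\zeta$ is holomorphic and bounded near $\{|\zeta|\le2\epsilon_*\}$. Cauchy's estimate bounds its $n$th derivative on $[0,\epsilon_*]$ by $Cn!\,\epsilon_*^{-n}$. Since $\prod_k(\epsilon_*\epsilon_k)=2(\epsilon_*/4)^n$, the interpolation error at $0$ is at most $C4^{-n}$. $\square$

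## 5. Lower bounds.

We return to quadratic problems. Call a method a *restriction method* if its output is determined by $V^h$ and the restrictions of $\mathcal J$ and $\mathcal K$ to $V^h$. It may be nonlinear and arbitrarily expensive, and it may know the constants in the hypotheses. Formula (3.2) and the method of Theorem 4.1, with $W=V^h$ and $\sigma=0$, are examples. As is usual in optimal recovery, we construct two problems that such a method cannot distinguish.

Let $V=\ell^2\times\mathbb R$ and $Q=\ell^2$. Denote the unit vectors of $\ell^2$ by $b_1,b_2,\dots$ and its norm by $|\cdot|$. Define
$$(G\phi)_j=4\phi_j-\phi_{j-1}-\phi_{j+1},\qquad\phi_0=0,$$
so that $2I\le G\le6I$. For $0<\beta\le1$, let $A=(G-\beta^2b_1b_1^T)^{-1}$, so that $\frac16I\le A\le I$. Consider the two control problems
$$\min\ \tfrac12\big(A(\phi-\widehat\phi),\phi-\widehat\phi\big)+\tfrac12\theta^2\quad\text{subject to}\quad\phi\mp\beta\theta b_1=0.\tag{5.1}$$
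They satisfy the assumptions of [5] with absolute constants. Since $B(q,0)=q$ and $\|(q,0)\|^2\le2|q|^2$, we may take $\gamma=1/2$.

Let $V^h=\operatorname{span}\{b_2,\dots,b_M\}\times\mathbb R$. On $V^h$ the two problems have the same cost and the same least-squares functional $\mathcal K=|\phi|^2+\beta^2\theta^2$.

**THEOREM 5.1.** *In each case below, one can choose $\beta$, $M$, and $\widehat\phi$ with $|\widehat\phi|\le1$ so that both problems (5.1) satisfy the stated hypothesis, and every restriction method has a control error of at least $\theta_*$ for one of them.*

*(i) For $0<\delta\le\rho\le1/4$, the hypothesis is $\mathcal D(\rho)\le\delta$, and*
$$\theta_*=\frac\delta{8\sqrt\rho}.$$

*(ii) For $0<\delta\le1/100$, the hypothesis is $d(u_\epsilon)\le\delta$ for all $0\le\epsilon\le1$, and*
$$\theta_*=\frac\delta8\big\lfloor\log_{100}(1/\delta)\big\rfloor.$$

*(iii) For an integer $N\ge0$ and $0<\delta\le\delta_N$, the hypothesis is that the Taylor coefficients of $u_\zeta$ at $0$ of orders $0,\dots,N$ lie within $\delta$ of $V^h$, and*
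$$\theta_*=c_N\,\delta^{\,1-1/(2N+2)}.$$
*Here $c_N,\delta_N>0$ depend only on $N$.*

*Proof.* Omitting the subscript $\zeta$, the penalized optimality system is
$$A(\phi-\widehat\phi)+\lambda=0,\qquad\theta=\pm\beta\,b_1^T\lambda,\qquad\phi=\zeta\lambda+\beta^2b_1b_1^T\lambda.$$
Hence $\lambda_\zeta=(G+\zeta)^{-1}\widehat\phi$.

Let $w(\zeta)$ be the root of $w+1/w=4+\zeta$ in the unit disc. For $|\zeta|\le1$ it is holomorphic and $|w(\zeta)|\le1/2$. Put
$$w_0=w(0)=2-\sqrt3>\tfrac14,\qquad w_1=w(1)=\tfrac12(5-\sqrt{21}).$$
Direct substitution shows that $(G+\zeta)^{-1}b_1=(w(\zeta)^j)_{j\ge1}$.

Choose $\widehat\phi$ as the coefficient sequence of a real polynomial $p(w)=\sum_{j\ge1}\widehat\phi_jw^j$. Then $|\widehat\phi|\le\max_{|w|=1}|p(w)|$, and $b_1^T\lambda_\zeta=p(w(\zeta))$ because $G$ is symmetric. The two optimal controls are therefore $\pm\beta p(w_0)$. A restriction method returns the same answer for both problems, so it errs by at least $\beta|p(w_0)|$ for one of them.

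For either sign, the first component of the penalized state is
$$\mu(\zeta)=(\zeta+\beta^2)\,p(w(\zeta)).$$
Thus $u_\zeta$ lies within $\sqrt2\,|\mu(\zeta)|$ of the subspace $\{\phi_1=0\}$, and the same holds for each Taylor coefficient. As $M\to\infty$, the distance to $V^h$ converges to the distance to this subspace, uniformly on compact sets. It therefore suffices to bound the relevant values or coefficients of $\mu$ by $\delta/2$, and then to take $M$ large.

*(i)* Take $\beta=\sqrt\rho$ and $p(w)=\delta w/(2\rho)$. Then $|\widehat\phi|\le1$, $|\mu(\zeta)|\le\delta/2$ for $|\zeta|\le\rho$, and $\beta p(w_0)\ge\delta/(8\sqrt\rho)$.

*(ii)* Let $n=\lfloor\log_{100}(1/\delta)\rfloor$ and $\beta=1/n$. The polynomial
$$F_n(x)=\frac{1-T_n(1-2x)}{2n^2x}$$
equals $\sin^2(nt)/(n^2\sin^2t)$ at $x=\sin^2t$. Hence $F_n(0)=1$ and $0\le(n^2x+1)F_n(x)\le2$ on $[0,1]$. Take
$$x(w)=\frac{w_0-w}{w_0-w_1},\qquad p(w)=\frac{\delta n^2}2\,w\,F_n(x(w)).$$
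For $0\le\epsilon\le1$, put $x=x(w(\epsilon))\in[0,1]$. The parameter $\epsilon=w+1/w-4$ is a convex function of $x$, with the values $0$ and $1$ at the endpoints. So $\epsilon\le x$, and
$$|\mu(\epsilon)|\le\frac\delta4(n^2x+1)F_n(x)\le\frac\delta2.$$
On $|w|=1$ we have $1\le|x(w)|\le22$. Since $|T_n(z)|\le(2|z|+1)^n$, this gives $|p(w)|\le\frac\delta4(1+91^n)\le1$. Finally, $\beta p(w_0)=\delta nw_0/2\ge\delta n/8$.

*(iii)* Let $p(w)=\frac\delta2\,wP_N(w)$, where $P_N$ is the Taylor polynomial of degree $N$ at $w_0$ of
$$\frac1{w^2-(4-\beta^2)w+1}.$$
At $w=w(\zeta)$ the denominator equals $(\zeta+\beta^2)w(\zeta)$. Hence $\mu(\zeta)=\delta/2+O(\zeta^{N+1})$, as required.

At $w_0$ the denominator equals $\beta^2w_0$, and its derivatives are bounded independently of $\beta$. Therefore $|\widehat\phi|\le C_N\delta\beta^{-2N-2}$. For $\delta\le\delta_N=1/C_N$, choose $\beta=(C_N\delta)^{1/(2N+2)}$. Then $|\widehat\phi|\le1$ and $\beta p(w_0)=\delta/(2\beta)$, which has the stated form. $\square$

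**REMARK 5.1.** In these examples $\|\lambda\|\le1/2$. Part (i), with $\rho=4\tau$, shows that the term $\mathcal E/\sqrt\tau$ in (3.5) is optimal up to an absolute constant. Part (ii) and Theorem 4.1 show that the best worst-case error under approximability for real parameters has the exact order $\delta\log(1/\delta)$. Part (iii) explains why Theorem 3.1 involves a whole disc of parameters.

## 6. Applications.

We write $\|\cdot\|_j$ for the norm of $H^j(\Omega)$, where $\Omega$ is a bounded, connected Lipschitz domain in two or three dimensions.

### 6.1. Stokes flow and nearly incompressible elasticity.

Let $V=\mathbf H_0^1(\Omega)$, $Q=L^2_0(\Omega)$, $B=-\operatorname{div}$, and $g=0$. Let $a(v,w)=\int_\Omega\nabla^sv:\nabla^sw$, where $\nabla^s$ is the symmetric gradient. Then (2.1) holds. System (2.3) describes linear elasticity with Poisson ratio $1/(2+\epsilon)$, and Stokes flow when $\epsilon=0$. The matrices $\mathbb A$ and $\mathbb K$ are those of the standard displacement method.

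**COROLLARY 6.1.** *Let $\partial\Omega$ be smooth, let $k\ge1$ be an integer, and let $0<h\le1$. Let $V^h\subset V$ be any finite-dimensional space with*
$$d(v)\le C_0h^j\|v\|_{j+1}\qquad\forall\,v\in V\cap\mathbf H^{j+1}(\Omega),\quad j\in\{1,k\}.$$
*There is $\tau_0=\tau_0(\Omega,k)>0$ such that every $(\tau,\eta)$-filter with $\tau\le\tau_0$ and $\eta\le h^{k+1}$ gives*
$$\|u_\epsilon-u^h_\epsilon\|_0+h\|u_\epsilon-u^h_\epsilon\|_1+h\|\lambda_\epsilon-\lambda^h_\epsilon\|_0\le Ch^{k+1}\|f\|_{k-1}$$
*for all $f\in\mathbf H^{k-1}(\Omega)$ and $0\le\epsilon\le1$. The constant $C$ depends only on $\Omega$, $k$, $\tau$, and $C_0$.*

*Proof.* We use Cattabriga's estimate [13, Theorem IV.6.1]. For $j\ge1$, a solution $(v,p)\in V\times Q$ of $-\Delta v+\nabla p=F$, $\operatorname{div}v=q$ satisfies
$$\|v\|_{j+1}+\|p\|_j\le C\big(\|F\|_{j-1}+\|q\|_j\big).$$
Since $2\operatorname{div}\nabla^sv=\Delta v+\nabla\operatorname{div}v$, the same estimate holds for our optimality system. This gives (2.6) with $X=V\cap\mathbf H^{j+1}$ and $Y=Q\cap H^j$, and also $\|u\|_{j+1}+\|\lambda\|_j\le C\|f\|_{j-1}$.

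Let $\kappa$ be the larger of the constants for $j=1$ and $j=k$, and let $\tau_0=\min\{\gamma,1/\kappa\}/8$. Proposition 2.2 bounds $\mathcal D(4\tau)$. For $4\tau\le\epsilon\le1$ the Lamé system is uniformly strongly elliptic, so $\|u_\epsilon\|_{j+1}\le C\|f\|_{j-1}$. Hence $\mathcal E\le Ch^k\|f\|_{k-1}$, and $\mathcal E'\le Ch\|\ell\|_0$ for $\ell\in\mathbf L^2(\Omega)$. Apply (3.5) and (3.6). $\square$

No mesh, inverse inequality, or polynomial structure is assumed. The corollary applies equally to finite elements, splines, and meshfree spaces, provided they are conforming and have the stated approximation property.

**COROLLARY 6.2.** *Let $\Omega$ be a convex polygon. Let $V^h\subset V$ consist of the continuous piecewise linear fields on a triangulation of mesh size $h\le1/2$ whose angles are bounded away from $\pi$. The method of Theorem 4.1, with $W=V^h$, $\sigma=0$, and a suitable $n=O(\log(1/h))$, has $H^1$ error at most $Ch\log(1/h)\|f\|_0$, uniformly for $0\le\epsilon\le1$.*

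*Proof.* On a convex polygon, $\|u_\epsilon\|_2\le C\|f\|_0$ uniformly for $0<\epsilon\le1$ [7, Lemma 2.2]. Under the maximum angle condition, $d(v)\le Ch\|v\|_2$ for $v\in V\cap\mathbf H^2(\Omega)$ [1]. So Theorem 4.1 applies with $\delta=Ch\|f\|_0$, the case $\epsilon=0$ following by continuity. $\square$

This improves the uniform rate $h^{1/2}$ proved in [19] for the same spaces and matrices, at the cost of $O(\log(1/h))$ solves instead of one.

### 6.2. A control problem with a possibly singular state operator.

Fix $\alpha>0$ and $c_0\in\mathbb R$. We minimize $\frac12\|\phi-\widehat\phi\|_0^2+\frac\alpha2\|\theta\|_0^2$ subject to $-\Delta\phi-c_0\phi=\theta$, with $\phi=0$ on $\partial\Omega$. In first-order form, $V=H_0^1\times H(\operatorname{div})\times L^2$, $Q=\mathbf L^2\times L^2$, and
$$B(\phi,\mathbf s,\theta)=(\mathbf s+\nabla\phi,\ \operatorname{div}\mathbf s-c_0\phi-\theta).$$
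The Helmholtz decomposition shows that $B$ is onto. On its kernel, $\|\nabla\phi\|_0^2=\int_\Omega(c_0\phi+\theta)\phi$, which gives coercivity. Hence (2.1) holds, even if $c_0$ is a Dirichlet eigenvalue. That case is excluded in [5].

For constraint data $g=(\mathbf q_1,q_2)$, the multiplier has the form $\lambda=(\nabla p,p)$ with $p\in H^1_0$, and
$$\alpha\theta=p,\qquad-\Delta p-c_0p=\widehat\phi-\phi,\qquad-\Delta\phi-c_0\phi=\theta+q_2-\operatorname{div}\mathbf q_1.$$
Suppose that $\partial\Omega$ is smooth and $k\ge1$, or that $\Omega$ is convex and $k=1$. Regularity for the Laplacian, applied repeatedly, gives
$$\|\phi\|_{k+1}+\|p\|_{k+1}\le C\big(\|\widehat\phi\|_{k-1}+\|g\|_k\big).$$
Thus (2.6) holds with $\|\cdot\|_Y=\|\cdot\|_k$ and
$$\|(\phi,\mathbf s,\theta)\|_X=\|\phi\|_{k+1}+\|\mathbf s\|_k+\|\operatorname{div}\mathbf s\|_k+\|\theta\|_k.$$
Choose any three conforming spaces whose product satisfies (2.7) with $\delta_h=O(h^k)$. For a fixed small $\tau$ and $\eta\le h^k$, Corollary 3.1 gives the error $Ch^k\|\widehat\phi\|_{k-1}$ in the state, control, and adjoint. The constants depend on $\alpha$ and $c_0$. Assembling the matrices requires only $L^2$ inner products.

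## 7. Concluding discussion.

### 7.1. Comparison of the approaches.

Table 1 compares four methods for quadratic problems. None requires a discrete inf-sup condition, and all can be implemented with symmetric positive definite systems. The bound for the direct method is the usual balance of $\epsilon+\delta/\sqrt\epsilon$, which follows from (2.5) and (4.2).

**TABLE 1.** *Properties of four least-squares penalty methods.*

| | Direct penalty | Method 5 of [5] | Filtered, §3 | Extrapolated, §4 |
|---|---|---|---|---|
| any surjective constraint | yes | no | yes | yes |
| nonlinear trial sets covered | yes | no | no | yes |
| approximated to within $\delta$ | $u_\epsilon$, real $\epsilon$ | $u$ and an auxiliary multiplier | $u_\zeta$ on a disc | $u_\epsilon$, real $\epsilon$ |
| error bound | $\delta^{2/3}$ | $\delta$ | $\delta$ | $\delta\log(1/\delta)$ |
| number of solves | 1 | 1, with an inner inverse | $O(\log(1/\delta))$, one matrix | $O(\log(1/\delta))$ |

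### 7.2. Practical issues and limitations.

The threshold $\tau$ must be small relative to $\gamma$ and, for the stated rates, to $1/\kappa$. These constants do not depend on $V^h$, but they may be difficult to estimate. Choosing $\tau$ too small increases the constant in (3.5) and the degree of filter (c), without affecting the order.

The computed solutions satisfy the constraint only up to the discretization error. Their accuracy depends on the regularity of the multiplier, so for Stokes flow the estimates are not pressure robust. The assumption that $B$ is onto excludes the usual $L^2$ shear and membrane penalties of thin plates and shells, whose ranges are in general not closed.

We have assumed exact assembly and, in §3, exact linear algebra. For nonlinear trial sets, §4 assumes that the near-minimizers (4.1) can be found. Finally, the lower bounds concern the worst case over abstract problems, and they do not rule out better rates for a particular equation and element.
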